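\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=2cm]{geometry}
\usepackage[round,sort,comma]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The Price of Data-Driven Interpolation\\ between the Median and the Mean}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interpolated quantile estimators $\hat q(z,h)$ of Maanan, Dermoune and El Ghini run from sample quantiles to the sample mean, and the best $h$ depends on the unknown distribution. We determine what it costs not to know it. The observations are i.i.d.\ from a symmetric law, with no moment or density assumption. An oracle picks the best estimator of the centre from a given family and applies it to $m$ observations. The \emph{price} is the factor by which the sample must grow for one data-driven estimator to match the oracle's radius at confidence $1-\delta$, at every law.

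We compute the limit of the price when $\delta\to0$ and $\log(1/\delta)=o(m)$. For the interpolated family it is $4/J_1\approx3.54$, where $J_1$ is a minimal Fisher information. It is the same if the oracle may use only the median and the mean. We also find the exact trade-off between sample size and radius: with $(1+o(1))m$ observations the radius must double, and doubling suffices. For the family of all M-estimators with concave score the price is $4$, attained by an explicit estimator without tuning parameters. If also $\log(1/\delta)/\log m\to\infty$, the same holds for the family of all monotone translation-equivariant estimators. When the law is known to be unimodal, the price of the first two families falls to $1$.
\end{abstract}

\section{Introduction}

Which is the better estimator of a centre of symmetry, the mean or the median? Laplace showed that the answer depends on the error law, and that a combination of the two can beat both \citep[see][]{Stigler1973}. The best combination also depends on that law. Adaptive estimation addresses this difficulty by letting the data choose. For each \emph{fixed} regular law the choice is asymptotically free \citep{Stein1956,Jaeckel1971,Stone1975}. We ask whether it is free when the guarantee must hold at all symmetric laws at once.

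\paragraph{Interpolation and the choice of $h$.}
\citet{Maanan2025} study
\begin{equation}\label{eq:family}
\hat q(z,h)=\arg\min_q\sum_i\Bigl\{|q-Y_i|+z(q-Y_i)+\frac h2(q-Y_i)^2\Bigr\},\qquad |z|<1,\quad h\ge0 .
\end{equation}
For $z=0$ this moves from the median to the mean as $h$ grows. Under symmetry the target stays fixed along this path, so a smaller variance is a real gain. They compute the asymptotic variance and leave the optimal data-driven selection of $h$ for future work.

\paragraph{The price of a data-driven choice.}
Let an oracle choose $(z,h)$ with knowledge of the law. Let $r(P)$ be the smallest error that it can guarantee at $P$ with probability $1-\delta$, from $m$ observations. We seek the least $n$ for which a single estimator, using $n$ observations, guarantees the error $r(P)$ at every symmetric $P$. This estimator need not have the form \eqref{eq:family}. Our lower bounds therefore apply to every rule for selecting $(z,h)$.

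\paragraph{Why there is a price.}
Suppose that the data lie on a fine lattice. If the centre is a lattice point, the median can return it exactly. If the centre is halfway between two lattice points, the mean can be more accurate than either point. The oracle is told which case holds. A data-driven estimator has to find out, so it must resolve half a lattice step where the oracle's median resolves a whole step. We show that this obstruction, suitably optimized, accounts for the whole price.

\paragraph{Contributions.}
For i.i.d.\ symmetric data, with $\delta\to0$ and $\log(1/\delta)=o(m)$, we prove the following.
\begin{enumerate}[label=(\roman*)]
\item The price of the family \eqref{eq:family} tends to $4/J_1\approx3.54$. If the radius may be inflated by $\gamma\in[1,2]$, the limit is an explicit function of $\gamma$ that reaches $1$ only at $\gamma=2$.
\item The price of the family of all M-estimators with concave score tends to $4$. An explicit estimator that depends on neither $m$ nor $\delta$ attains it.
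\item If also $\log(1/\delta)/\log m\to\infty$, the price is still $4$ when the oracle may use any monotone translation-equivariant estimator.
\item Over symmetric unimodal laws, the prices of the families in (i) and (ii) tend to $1$, with no inflation of the radius.
\end{enumerate}
The lower bounds in (i)--(iii) also hold at each fixed confidence level as $m\to\infty$.

Section~\ref{sec:families} defines the price and reviews related work. Section~\ref{sec:least} describes the extremal density, and Section~\ref{sec:main} states the theorems. Section~\ref{sec:num} evaluates the constants and Section~\ref{sec:conclusion} concludes.

\section{Oracle Families and the Price of Adaptation}\label{sec:families}

\subsection{Three Families of Estimators}

A \emph{concave score} is a nonzero, odd, nondecreasing function $\psi$ that is concave on $(0,\infty)$. It may jump at the origin. For $|z|<\sup\psi$, let $T_{\psi,z}$ be the midpoint of the set of minimizers of
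\[
t\mapsto\sum_i\int_0^{t-Y_i}\{\psi(u)+z\}\,du .
\]
Write $\clip_a(u)=\max\{-a,\min(u,a)\}$. We consider three nested families.
\begin{itemize}
\item $\T_{\rm int}$ consists of the estimators \eqref{eq:family} and the sample mean. Their scores have the form $A\sgn(u)+Bu$ with $A,B\ge0$.
\item $\T_{\rm con}$ consists of all $T_{\psi,z}$. It includes the estimators of \citet{Huber1964}, with $\psi=\clip_k$ and $z=0$, the $L_p$ estimators for $1\le p\le2$, and the Huber interpolation of \citet{Maanan2026}.
\item $\T_{\rm mon}$ consists of all Borel, translation-equivariant estimators that are nondecreasing in each observation. It includes convex M-estimators, convex combinations of order statistics, and the Hodges--Lehmann estimator.
\end{itemize}

\subsection{Definition of the Price}

Let $\cP_{\rm sym}$ be the set of all laws on $\mathbb R$ that are symmetric about some point $\theta(P)$. Let $\cP_{\rm uni}$ be the unimodal ones, that is, the mixtures of uniform laws centred at $\theta(P)$, with the point mass allowed. The \emph{oracle radius} of a family $\T$ is
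\[
r(P)=\inf\bigl\{r\ge0:\ P^m(|T-\theta(P)|>r)\le\delta\ \text{ for some }T\in\T\bigr\}.
\]
For $\gamma\ge1$, let $N_\gamma(\T,\cP)$ be the least $n$ for which some estimator $\hat\theta$ satisfies
\begin{equation}\label{eq:goal}
P^n\bigl(|\hat\theta-\theta(P)|>\gamma\,r(P)\bigr)\le\delta\qquad\text{for all }P\in\cP .
\end{equation}
An estimator here is any real function of the sample, and the probability in \eqref{eq:goal} is an outer probability. The price is $N_1/m$. Observations can be discarded, so \eqref{eq:goal} is achievable for every $n\ge N_\gamma$.

\paragraph{Connection to related work.}
\citet{Feng2024} attain the asymptotic variance of the best convex M-estimator at each fixed regular density. \citet{Gupta2023} obtain sharp finite-sample constants relative to a smoothed Fisher information, and \citet{Kao2024} obtain adaptive rates by selecting an $L_p$ loss. \citet{Compton2025} attain the two-point testing rate up to logarithmic factors for mixtures of symmetric log-concave densities. They also show that this rate is unattainable over symmetric unimodal densities. \citet{Wang2026} attain it up to universal constants for symmetric log-concave densities and a larger monotone hazard class. Our benchmark is the actual finite-sample error of the best member of a family. We allow every symmetric law and identify the exact constant.

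Sharp constants in the regime $\delta\to0$, $\log(1/\delta)=o(m)$ are familiar from mean estimation \citep{Catoni2012,Lee2022}; see \citet{vanParys2026} for exact exponents over moment classes. Several tools below are classical. The reduction to pairs of laws follows Le Cam and \citet{Donoho1991}. The gain from rounding an estimate to a lattice goes back to \citet{Hammersley1950}. Least favourable pairs are due to \citet{Huber1973}, and conditioning on magnitudes under symmetry is as in \citet{Efron1969}.

\section{A Least Informative Density}\label{sec:least}

Let $I(f)=\int f'^2/f$ be the Fisher information of an absolutely continuous density, and define
\begin{equation}\label{eq:J}
J_\gamma=\min\Bigl\{I(f):\ f(0)\ge\frac1{2\gamma},\ \int x^2f(x)\,dx\le1\Bigr\}.
\end{equation}
The constraints bound the asymptotic variances of the median and of the mean. The minimizers are the Weber--Hermite densities of robust statistics \citep{Shevlyakov2002}. Appendix~\ref{app:extremal} derives the properties that we need. Put
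\[
\Omega(\nu)=\sqrt2\,\frac{\Gamma((\nu+1)/2)}{\Gamma(\nu/2)},\qquad
\sigma_\nu^2=1-2\nu+\frac{\Omega(\nu)}{\Omega'(\nu)} .
\]

\begin{lemma}[The extremal density]\label{lem:extremal}
The minimum \eqref{eq:J} is attained by an even density $f_\gamma$ with variance one.
\begin{enumerate}[label=(\alph*)]
\item If $\gamma\ge\sqrt{\pi/2}$, then $J_\gamma=1$ and $f_\gamma$ is standard normal.
\item If $1\le\gamma<\sqrt{\pi/2}$, then $\Omega'(\nu)=\gamma\sigma_\nu$ for some $\nu\in(0,1/2)$, and
\[
J_\gamma=\sigma_\nu^2(3\sigma_\nu^2-2+4\nu)\le\frac{\pi}{2\gamma^2}.
\]
The score $\psi_\gamma=-f_\gamma'/f_\gamma$ extends smoothly from $(0,\infty)$ to $[0,\infty)$, with $\alpha=\psi_\gamma(0+)>0$. For $x>0$ its derivative is positive and bounded, and $\psi_\gamma(x)\ge\sigma_\nu^2x$. There are $\mu_1,\mu_2>0$ with
\begin{equation}\label{eq:riccati}
2\psi_\gamma'(x)-\psi_\gamma(x)^2=\mu_1-\mu_2x^2\quad(x\ne0),\qquad
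J_\gamma=\frac{2\alpha}{\gamma}+\mu_1-\mu_2 .
\end{equation}
\end{enumerate}
\end{lemma}

\section{Exact Prices}\label{sec:main}

All proofs are in the appendices.

\subsection*{Standing Assumptions}

Write $\ell=\log(1/\delta)$ and $\eta=\sqrt{2\ell/m}$.
\begin{itemize}
\item[(A1)] The observations are i.i.d.\ from a symmetric law, which may change with $m$ and $\delta$.
\item[(A2)] The pair $(m,\delta)$ varies along any sequence with $\ell\to\infty$ and $\ell/m\to0$.
\end{itemize}
``Eventually'' refers to this sequence and is uniform in the law.

\subsection{The Interpolated Quantile Family}

\begin{theorem}[Price of selecting the interpolation]\label{thm:int}
Assume (A1)--(A2). Let $\T\subset\T_{\rm int}$ contain the sample median and the sample mean. For each $\gamma\in[1,2]$,
\[
\frac{N_\gamma(\T,\cP_{\rm sym})}{m}\longrightarrow\kappa_\gamma:=\frac{4}{\gamma^2J_\gamma}.
\]
In particular $\kappa_1=4/J_1$, and $\kappa_\gamma=4/\gamma^2$ for $\sqrt{\pi/2}\le\gamma\le2$.
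\end{theorem}

\noindent\textbf{Remark.}
Selecting from the whole two-parameter family costs no more than choosing between the median and the mean. Since $\kappa_\gamma>1$ for $\gamma<2$ and $\kappa_2=1$, the exact cost in radius with $(1+o(1))m$ observations is a factor of two.

\subsection{Concave Scores and Monotone Estimators}

For the larger families we give an explicit estimator. It balances the evidence that the centre lies below $t$ against the evidence that it lies above. Let $G(y)=y-\log\cosh y$, an increasing function. For $1\le j\le\lceil3\log n\rceil$, let $\mathcal O_j$ be the set of odd nondecreasing functions bounded by $b_j=(e^j/n)^{1/2}$. Define
\[
W_j^\pm(t)=\sup_{\varphi\in\mathcal O_j}\sum_{i=1}^nG\bigl(\pm\varphi(t-Y_i)\bigr),\qquad
S^\pm(t)=\max_j\Bigl\{\sqrt{W_j^\pm(t)}-2\sqrt j\Bigr\}.
\]
Each $W_j^\pm(t)$ is the value of an isotonic regression problem for the signs of $t-Y_i$, ordered by $|t-Y_i|$. The function $S^+-S^-$ is nondecreasing, negative to the left of the sample and positive to its right. Set
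\begin{equation}\label{eq:balance}
\hat\theta_n=\tfrac12\sup\{t:S^+(t)<S^-(t)\}+\tfrac12\inf\{t:S^+(t)>S^-(t)\}.
\end{equation}
This estimator is affine equivariant and monotone, and it depends only on the data.

\begin{theorem}[Price of the larger families]\label{thm:four}
Assume (A1)--(A2). Let $\T$ contain the sample median and all Huber estimators. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $\T\subset\T_{\rm con}$, or
\item $\T\subset\T_{\rm mon}$ and $\ell/\log m\to\infty$.
\end{enumerate}
Then $N_1(\T,\cP_{\rm sym})/m\to4$. For each $\kappa>4$, the estimator \eqref{eq:balance} with $n=\lceil\kappa m\rceil$ eventually satisfies \eqref{eq:goal} with $\gamma=1$.
\end{theorem}

\noindent\textbf{Remark.}
The lower bounds in Theorems~\ref{thm:int} and \ref{thm:four} also hold when $\delta\in(0,1)$ is fixed and $m\to\infty$. At $95\%$ confidence, for example, matching the better of the median and the mean takes at least $(4/J_1-o(1))m$ observations. They also hold when only laws with $C^\infty$ densities are allowed. Both statements are proved in Appendix~\ref{app:lower}.

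\subsection{Unimodal Laws}

\begin{theorem}[Free adaptation under unimodality]\label{thm:uni}
Assume (A1)--(A2). If $\T\subset\T_{\rm con}$ contains the sample mean, then
\[
N_1(\T,\cP_{\rm uni})/m\longrightarrow1 .
\]
\end{theorem}

\noindent\textbf{Remark.}
The class $\cP_{\rm uni}$ allows arbitrarily heavy tails, and a pole or an atom at the centre. Neither feature creates a price. In a unimodal law, the region where the median does best is the centre. In a lattice law, many other locations look just as good.

\section{Numerical Evaluation of the Constants}\label{sec:num}

Lemma~\ref{lem:extremal} gives the non-Gaussian part of the curve $\gamma\mapsto\kappa_\gamma$ in parametric form. Table~\ref{tab:values} lists rounded values. The equation $\Omega'(\nu)=\sigma_\nu$ has the root $\nu\approx0.350$, which gives $J_1\approx1.130$ and $\kappa_1\approx3.54$.

\begin{table}[!htbp]
\centering
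\begin{tabular}{cccccc}
\toprule
$\nu$ & $\sigma_\nu^2$ & $\Omega'(\nu)^2$ & $\gamma$ & $J_\gamma$ & $\kappa_\gamma$\\
\midrule
$0+$ & 1.0000 & 1.5708 & 1.253 & 1.000 & 2.55\\
$1/4$ & 0.7884 & 0.8720 & 1.052 & 1.076 & 3.36\\
$1/3$ & 0.7322 & 0.7439 & 1.008 & 1.120 & 3.51\\
$0.35$ & 0.7217 & 0.7219 & 1.000 & 1.130 & 3.54\\
\bottomrule
\end{tabular}
\caption{Radius inflation $\gamma$ and the required sample-size factor $\kappa_\gamma$.}\label{tab:values}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Under (A1)--(A2), the price of data-driven interpolation is $4/J_1$ over all symmetric laws. It rises to $4$ when Huber estimators are admitted, and it falls to $1$ under unimodality. Adaptation is thus free at each fixed regular law but not uniformly, even when there are only two estimators to choose from.

Some questions remain. The estimators behind Theorems~\ref{thm:int} and \ref{thm:uni} are defined through a confidence set of distributions. They depend on $\delta$, and we give no efficient algorithm for them. At fixed $\delta$ we prove only lower bounds. We do not know whether the condition $\ell/\log m\to\infty$ in Theorem~\ref{thm:four}(b) is needed. Regression and asymmetric errors are not treated.

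\begin{thebibliography}{99}
\bibitem[Abramson et~al.(2011)]{Abramson2011} J.~Abramson, J.~Pitman, N.~Ross, and G.~Uribe Bravo. Convex minorants of random walks and L\'evy processes. \emph{Electron. Commun. Probab.}, 16:423--434, 2011.
\bibitem[Bousquet(2002)]{Bousquet2002} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.}, 334:495--500, 2002.
\bibitem[Catoni(2012)]{Catoni2012} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 48:1148--1185, 2012.
\bibitem[Compton and Valiant(2025)]{Compton2025} S.~Compton and G.~Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.
\bibitem[Donoho and Liu(1991)]{Donoho1991} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19:633--667, 1991.
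\bibitem[Efron(1969)]{Efron1969} B.~Efron. Student's $t$-test under symmetry conditions. \emph{J. Amer. Statist. Assoc.}, 64:1278--1302, 1969.
\bibitem[Feng et~al.(2024)]{Feng2024} O.~Y. Feng, Y.-C. Kao, M.~Xu, and R.~J. Samworth. Optimal convex M-estimation via score matching. arXiv:2403.16688, 2024.
\bibitem[Gupta et~al.(2023)]{Gupta2023} S.~Gupta, J.~C.~H. Lee, and E.~Price. Finite-sample symmetric mean estimation with Fisher information rate. In \emph{COLT}, 2023.
\bibitem[Hammersley(1950)]{Hammersley1950} J.~M. Hammersley. On estimating restricted parameters. \emph{J. Roy. Statist. Soc. B}, 12:192--240, 1950.
\bibitem[Harris(1960)]{Harris1960} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.
\bibitem[Huber(1964)]{Huber1964} P.~J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35:73--101, 1964.
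\bibitem[Huber and Strassen(1973)]{Huber1973} P.~J. Huber and V.~Strassen. Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Ann. Statist.}, 1:251--263, 1973.
\bibitem[Jaeckel(1971)]{Jaeckel1971} L.~A. Jaeckel. Some flexible estimates of location. \emph{Ann. Math. Statist.}, 42:1540--1552, 1971.
\bibitem[Kao et~al.(2024)]{Kao2024} Y.-C. Kao, M.~Xu, and C.-H. Zhang. Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. In \emph{COLT}, 2024.
\bibitem[Ledoux and Talagrand(1991)]{Ledoux1991} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Lee and Valiant(2022)]{Lee2022} J.~C.~H. Lee and P.~Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. In \emph{FOCS 2021}, 2022.
\bibitem[Maanan et~al.(2025)]{Maanan2025} S.~Maanan, A.~Dermoune, and A.~El Ghini. Interpolated quantile estimation: a unified framework bridging quantiles and the mean. arXiv:2512.19187, 2025.
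\bibitem[Maanan et~al.(2026)]{Maanan2026} S.~Maanan, A.~Dermoune, A.~El Ghini, and D.~Ounaissi. Robust interpolated quantile estimators: asymptotic theory and efficiency. arXiv:2607.26714, 2026.
\bibitem[Shevlyakov and Vilchevski(2002)]{Shevlyakov2002} G.~L. Shevlyakov and N.~O. Vilchevski. \emph{Robustness in Data Analysis: Criteria and Methods}. VSP, 2002.
\bibitem[Sion(1958)]{Sion1958} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.
\bibitem[Spitzer(1956)]{Spitzer1956} F.~Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.}, 82:323--339, 1956.
\bibitem[Stein(1956)]{Stein1956} C.~Stein. Efficient nonparametric testing and estimation. In \emph{Proc. Third Berkeley Symp.}, 1:187--195, 1956.
\bibitem[Stigler(1973)]{Stigler1973} S.~M. Stigler. Laplace, Fisher, and the discovery of the concept of sufficiency. \emph{Biometrika}, 60:439--445, 1973.
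\bibitem[Stone(1975)]{Stone1975} C.~J. Stone. Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.}, 3:267--284, 1975.
\bibitem[van Parys and Zwart(2026)]{vanParys2026} B.~P.~G. van Parys and B.~Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.
\bibitem[Wang and Gao(2026)]{Wang2026} Q.~Wang and C.~Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:extremal}: The Extremal Density}\label{app:extremal}

Part (a) follows from the Cram\'er--Rao inequality $I(f)\int x^2f\ge1$. For (b), let $0<\nu\le1/2$ and
\[
u_\nu(x)=e^{-x^2/4}\int_0^\infty t^{\nu-1}e^{-|x|t-t^2/2}\,dt,\qquad f=\frac{u_\nu^2}{\int u_\nu^2}.
\]
Integration by parts in $t$ gives
\begin{equation}\label{eq:weber}
u_\nu''=\bigl(x^2/4+\nu-1/2\bigr)u_\nu\qquad(x>0),
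\end{equation}
and $-u_\nu'(0+)/u_\nu(0)=\Omega(\nu)$.

Integrate $(u_\nu'u_\lambda-u_\nu u_\lambda')'=(\nu-\lambda)u_\nu u_\lambda$ over $(0,\infty)$ and let $\lambda\to\nu$. This gives $f(0)=1/(2\Omega'(\nu))$. Next multiply \eqref{eq:weber} by $u_\nu$, and separately by $xu_\nu'$, and integrate. We obtain
\[
I(f)+\int x^2f=2-4\nu+\frac{4\Omega(\nu)}{\Omega'(\nu)},\qquad I(f)=3\int x^2f-2+4\nu .
\]
Hence $\int x^2f=\sigma_\nu^2$.

The ratio $\Omega'(\nu)^2/\sigma_\nu^2$ tends to $\pi/2$ as $\nu\downarrow0$. At $\nu=1/2$ we have $\Omega'/\Omega=\pi/2$, and the ratio equals $\pi^3\Gamma(3/4)^2/\{4\Gamma(1/4)^2\}<0.9$. So it equals $\gamma^2$ for some $\nu\in(0,1/2)$. For this $\nu$ put $f_\gamma(x)=\sigma_\nu f(\sigma_\nu x)$. This density has variance one, $f_\gamma(0)=1/(2\gamma)$, and the stated Fisher information.

For $x>0$, the score $\psi=-2u_\nu'/u_\nu$ of $f$ satisfies $\psi(x)=x+2\E_xt$ and $\psi'(x)=1-2\operatorname{Var}_xt$. Here $t$ has density proportional to $t^{\nu-1}e^{-xt-t^2/2}$. Equation \eqref{eq:weber} reads $2\psi'-\psi^2=2-4\nu-x^2$. Since $\psi(x)>x$, it follows that $0<\psi'\le1$. Rescaling gives the claims about $\psi_\gamma$ and the first identity in \eqref{eq:riccati}.

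Finally, let $g$ be any feasible density with $I(g)<\infty$. Then
\[
I(g)\ge-\int(2g'\psi_\gamma+\psi_\gamma^2g)=4\alpha g(0)+\mu_1-\mu_2\int x^2g\ge\frac{2\alpha}{\gamma}+\mu_1-\mu_2 ,
\]
with equality at $g=f_\gamma$. The normal density with variance $2\gamma^2/\pi$ is feasible, so $J_\gamma\le\pi/(2\gamma^2)$. \hfill$\square$

\section{Proof of Theorems~\ref{thm:int}--\ref{thm:uni}: Lower Bounds}\label{app:lower}

\subsection*{A Bound on the Overlap}

We write $Qg=\int g\,dQ$. Let $Q_0,Q_1$ have densities $q_0,q_1$ and affinity $\beta=\int\sqrt{q_0q_1}>0$. Let $R$ have density $\sqrt{q_0q_1}/\beta$, and put $\xi=\log(q_1/q_0)$. The overlap $O_n=\int\min(dQ_0^n,dQ_1^n)$ satisfies
\begin{equation}\label{eq:overlap}
O_n=\beta^n\,\E_{R^n}\exp\Bigl(-\frac12\Bigl|\sum_{i=1}^n\xi(Y_i)\Bigr|\Bigr)
\ge\beta^n\exp\Bigl(-\frac n2|R\xi|-\sqrt{2n(1-\beta)/\beta}\Bigr).
\end{equation}
The identity uses $\min(a,b)=\sqrt{ab}\,e^{-|\log(a/b)|/2}$. The inequality follows from Jensen's inequality and $R\xi^2\le8\{R\cosh(\xi/2)-1\}\le8(1-\beta)/\beta$.

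\subsection*{Lattice Laws}

For Theorem~\ref{thm:int} let $f=f_\gamma$. For Theorem~\ref{thm:four} let $f(x)=e^{-|x|}/2$ and $\gamma=1$, so that $I(f)=1$. In both cases $f$ is even and
\[
f(0)\ge\frac1{2\gamma},\qquad f(x)\le Ce^{-|x|},\qquad|(\log f)'(x)|\le C(1+|x|)\quad(x\neq0).
\]
Suppose that \eqref{eq:goal} is achievable with $n=\lfloor\kappa m\rfloor$ along a subsequence. We show that $\kappa\ge4/\{\gamma^2I(f)\}$.

Fix $\eps>0$ and put $d=(1+\eps)\gamma\eta$. For $k\in\mathbb Z$, define a law on $2d\mathbb Z$ by
\[
P_k\{x\}\propto f(x-kd).
\]
It is symmetric about $kd$.

\paragraph{The median at $P_0$.}
We have $P_0\{0\}=2df(0)(1+o(1))\ge(1+\eps-o(1))\eta$. The median is nonzero only if at least half the sample lies strictly on one side of $0$. By Hoeffding's inequality, this has probability at most $2\exp(-mP_0\{0\}^2/2)=o(\delta)$. Thus $r(P_0)=0$ eventually.

\paragraph{A smooth estimator at $P_1$.}
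For Theorem~\ref{thm:int} take $\psi(u)=u$. For Theorem~\ref{thm:four} take $\psi=\clip_c$, with $c/(1-e^{-c})\le1+\eps/4$. In both cases
\[
V:=\frac{\int\psi^2f}{(\int\psi'f)^2}\le(1+\eps/4)^2 .
\]
Let $s=(1+\eps/2)\eta$. Under $P_1$, the variable $\psi(d+s-Y)$ has mean $(1+o(1))s\int\psi'f$, variance tending to $\int\psi^2f$, and uniformly exponential tails. Chernoff's bound and symmetry give
\[
P_1^m(|T_{\psi,0}-d|\ge s)\le2\exp\{-(1+o(1))ms^2/(2V)\}=o(\delta).
\]
Hence $\gamma r(P_0)+\gamma r(P_1)\le\gamma s<d$. The two intervals required by \eqref{eq:goal} are disjoint, so the overlap of $P_0^n$ and $P_1^n$ satisfies $O_n\le2\delta$.

\paragraph{The two laws are hard to distinguish.}
Let $u_k(x)=\{2df(x-kd)\}^{1/2}$, a vector in $\ell^2(2d\mathbb Z)$. Dominated convergence gives $\|u_k\|\to1$ and $\|u_0-u_1\|^2\sim d^2I(f)/4$. Therefore
\begin{equation}\label{eq:affinity}
1-\beta\le\frac{\|u_0-u_1\|^2}{2\|u_0\|\|u_1\|}=(1+o(1))\frac{d^2I(f)}8 .
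\end{equation}
Also $\|u_0\|/\|u_1\|=1+O(d)$, so $|\xi(x)|\le Cd(1+|x|)$. The law $R$ has uniformly exponential tails and $R\sinh(\xi/2)=0$. A Taylor expansion then gives $R\xi=O(d^3)$. Since $nd^2=O(\ell)$, \eqref{eq:overlap} yields
\[
\ell-\log2\le nd^2I(f)/8+o(\ell)\le\tfrac14\kappa(1+\eps)^2\gamma^2I(f)\,\ell+o(\ell).
\]
Divide by $\ell$, pass to the limit and let $\eps\downarrow0$.

\subsection*{Fixed Confidence Level and Smooth Densities}

For fixed $\delta$, repeat the construction with $\eta=z_\delta/\sqrt m$, where $2\{1-\Phi(z_\delta)\}=\delta$ and $\Phi$ is the standard normal distribution function. The central limit theorem gives the same two bounds on the oracle radii.

The events $E_k=\{|\hat\theta-kd|\le\gamma r(P_k)\}$ are then disjoint, and all adjacent pairs $P_k^n,P_{k+1}^n$ have the same overlap. Hence, for every $K$,
\[
K(1-\delta)\le\sum_{k=1}^KP_k^n(E_k)\le\sum_x\max_{1\le k\le K}P_k^n\{x\}\le1+(K-1)(1-O_n).
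\]
Thus $O_n\le\delta$. By \eqref{eq:affinity}, along a further subsequence
\[
8n(1-\beta)\to\Delta^2\le\kappa(1+\eps)^2\gamma^2I(f)z_\delta^2,\qquad\Delta\ge0 .
\]
Since $R\cosh(\xi/2)=1/\beta$, we have $nR\xi^2\to\Delta^2$. By Lyapunov's theorem, $\sum\xi(Y_i)$ converges under $R^n$ to $N(0,\Delta^2)$. The identity in \eqref{eq:overlap} now gives $O_n\to2\{1-\Phi(\Delta/2)\}$. So $\Delta\ge2z_\delta$, and the same bound on $\kappa$ follows.

For smooth densities, convolve each $P_k$ with a symmetric $C^\infty$ density supported on $[-\eta^2,\eta^2]$. Every estimator in $\T_{\rm mon}$ moves by at most $\eta^2$, so the required intervals remain disjoint. An estimator for the smoothed laws is a randomized estimator for the lattice laws, and both arguments above apply to it.

\subsection*{Unimodal Laws}

Take $N(0,1)$ and $N(d,1)$ with $d=2(1+\eps)\eta$. At both laws the sample mean eventually has radius at most $(1+\eps/2)\eta$. So \eqref{eq:goal} with $\gamma=1$ forces $O_n=2\{1-\Phi(d\sqrt n/2)\}\le2\delta$. This gives $\liminf n/m\ge(1+\eps)^{-2}$. \hfill$\square$

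\section{Proof of Theorems~\ref{thm:int} and \ref{thm:uni}: Upper Bounds}\label{app:upper}

\subsection*{What the Oracle's Success Implies}

The first step turns a small oracle radius into a moment inequality for a bounded score.

\begin{lemma}[Clipping the oracle's score]\label{lem:clip}
Fix $\eps\in(0,1/10)$. The following holds eventually, uniformly in all other quantities. Let $Y\sim P$ be symmetric about $0$, and let $a\ge0$ satisfy $P(|Y|>a)\le2\eps$ and $P(|Y|\ge a)\ge\eps/2$. Suppose that $s>0$, $T_{\psi,z}\in\T_{\rm con}$ and $P^m(|T_{\psi,z}|\ge s)\le\delta$. Put $\tilde\psi=\psi\circ\clip_{a+s}$ and $Z=\tilde\psi(s-Y)$. Then
\[
\|\tilde\psi\|_\infty\le2\eps^{-1/2}\|Z\|_2,\qquad\E Z\ge(1-3\eps)\,\eta\,\|Z\|_2 .
\]
\end{lemma}

\begin{proof}
Let $M=\psi(a+s)=\|\tilde\psi\|_\infty>0$. We have $Z=M$ on $\{Y\le-a\}$, an event of probability at least $\eps/4$. This proves the first claim.

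If $z\le0$, then $\sum\psi(Y_i-s)>0$ implies $T_{\psi,z}\ge s$. If $z\ge0$, the mirror image of this event implies $T_{\psi,z}\le-s$. In either case
\begin{equation}\label{eq:onesided}
\PP\Bigl(\sum_{i=1}^m\psi(Y_i-s)>0\Bigr)\le\delta .
\end{equation}
Multiply $\psi$ by a constant so that $\|Z\|_2=1$. Write $Y=\zeta|Y|$ with an independent uniform sign $\zeta$. Then $\psi(Y-s)=\zeta U-V$, where
\[
U=\tfrac12\{\psi(|Y|+s)+\psi(|Y|-s)\},\qquad V=\tfrac12\{\psi(|Y|+s)-\psi(|Y|-s)\}.
\]
Define $\tilde U,\tilde V$ from $\tilde\psi$ in the same way. Both $\tilde\psi$ and $\psi-\tilde\psi$ are odd and nondecreasing, so $0\le\tilde U\le U$ and $0\le\tilde V\le V$. By concavity, $V$ is nonincreasing in $|Y|$, and hence $V\le\psi(s)\le M$. Since $\tilde V=V$ on $\{|Y|\le a\}$,
\[
\E Z=\E\tilde V\ge\E[V1_{\{|Y|\le a\}}]\ge(1-2\eps)\E V .
\]

Suppose that the second claim fails along a subsequence. Then $\E V\le(1-\eps)\eta$, and $\E V^2\to0$. Since $\E\tilde U^2+\E\tilde V^2=1$, the variable $\zeta\tilde U-V$ has variance $1+o(1)$. It is uniformly bounded, with mean at least $-(1-\eps)\eta$.

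We use Kolmogorov's converse exponential inequality \citep[Lemma~8.1]{Ledoux1991}. A sum of $m$ i.i.d., centred, uniformly bounded variables of variance $1+o(1)$ exceeds $x\sqrt m$ with probability at least $\exp\{-(1+o(1))x^2/2\}$, whenever $x\to\infty$ and $x=o(\sqrt m)$. With $x=(1-\eps)\sqrt{2\ell}$, it gives
\[
\PP\Bigl(\sum_i(\zeta_i\tilde U_i-V_i)>0\Bigr)\ge\exp\{-(1+o(1))(1-\eps)^2\ell\}>2\delta .
\]
Given the magnitudes, this event is increasing in the signs. So is $\{\sum\zeta_i(U_i-\tilde U_i)\ge0\}$, whose conditional probability is at least $1/2$. Increasing events are positively correlated under a product measure \citep{Harris1960}. Their intersection therefore has probability greater than $\delta$, contrary to \eqref{eq:onesided}.
\end{proof}

\subsection*{A Confidence Set of Distributions}

Fix $\kappa$ larger than the claimed limit, and put
\[
n=\lceil\kappa m\rceil,\qquad D=2/\sqrt\kappa,\qquad\omega=\ell^{-1/4}+(\ell/n)^{1/8}\to0 .
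\]
Let $\hat P$ be the empirical law of the $n$ observations. Let $\mathcal C$ be the set of $P\in\cP$ such that
\begin{align}
|\hat Pg-Pg|&\le(1+\sqrt\omega)\sqrt{2\ell/n}\,\bigl(\|g\|_{L^2(P)}+\omega\|g\|_\infty\bigr),\label{eq:C1}\\
|\hat P(E)-P(E)|&\le\omega\bigl(P(E)+4\sqrt{\ell/n}\bigr),\label{eq:C2}
\end{align}
for all bounded nondecreasing $g$ and all intervals $E$.

\begin{lemma}[Coverage]\label{lem:cover}
Eventually $\mathcal C$ contains the true law with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
By the quantile transformation it suffices to treat the uniform law on $(0,1)$. Let $\Xi$ be the supremum of $|\hat Pg-Pg|$ over nondecreasing $g$ with $\|g\|_{L^2(P)}+\omega\|g\|_\infty\le1$. Rational step functions give the same supremum. Integration by parts bounds $\Xi$ by $2/\omega$ times the Kolmogorov statistic, so $\E\Xi\le C/(\omega\sqrt n)$.

The centred functions have variance at most one and are bounded by $b=2/\omega$. By the inequality of \citet{Bousquet2002}, with probability at least $1-e^{-x}$,
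\[
\Xi\le\E\Xi+\sqrt{2x(1+2b\,\E\Xi)/n}+\frac{bx}{3n}.
\]
For $x=\ell+\log2$, the right side is $(1+O(\omega))\sqrt{2\ell/n}$. So \eqref{eq:C1} fails with probability at most $\delta/2$.

Next divide $(0,1)$ into $K=\lceil\omega^{-1}\sqrt{n/\ell}\rceil$ equal cells. By Chernoff's bound, all cell counts are within a factor $1\pm\omega$ of $n/K$, except with probability at most
\[
2K\exp\{-\omega^2n/(3K)\}\le2K\exp\{-\ell(n/\ell)^{1/8}/6\}=o(\delta).
\]
Approximating an interval from inside and outside by unions of cells gives \eqref{eq:C2}.
\end{proof}

\subsection*{Reduction to Two Laws}

We will show that eventually, for every sample, any two of the compact intervals
\[
[\theta(P)-\gamma r(P),\ \theta(P)+\gamma r(P)],\qquad P\in\mathcal C,
\]
intersect. They then have a common point. Let $\hat\theta$ be the smallest common point, or $0$ if $\mathcal C$ is empty. By Lemma~\ref{lem:cover}, this estimator satisfies \eqref{eq:goal}.

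Suppose instead that, along a subsequence, some $P_0,P_1\in\mathcal C$ have disjoint intervals. After a translation their centres are $0$ and $d>0$. Choose $s_i>r(P_i)$ with
\[
\gamma(s_0+s_1)<d .
\]
For each $i$, some member of $\T$, with score $\psi_i$, has error at least $s_i$ with $P_i^m$-probability at most $\delta$.

Applying \eqref{eq:C1} to indicators shows that $P_0$ and $P_1$ are within $O(\eta)$ in Kolmogorov distance. Their integrals of a function of total variation $v$ therefore differ by $O(\eta v)$. Applied to $g^2$, this gives $\|g\|_{L^2(P_1)}\le\|g\|_{L^2(P_0)}+o(1)\|g\|_\infty$ for monotone $g$. Hence, uniformly in bounded nondecreasing $g$ and in intervals $E$,
\begin{align}
P_1g-P_0g&\le D\eta\,\bigl\{\|g\|_{L^2(P_0)}+o(1)\|g\|_\infty\bigr\},\label{eq:pair1}\\
P_1(E)&\ge(1-o(1))P_0(E)-o(\eta).\label{eq:pair2}
\end{align}
Fix a small $\eps>0$, and choose $a\ge0$ with $P_0(|Y|>a)\le\eps\le P_0(|Y|\ge a)$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on $\eps$.

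\subsection*{The Unimodal Case: Theorem~\ref{thm:uni}}

Here $\gamma=1$ and $D<2$. By reflecting and relabelling at the outset, we may assume that $s_0\le s_1$. Take $\tilde\psi$ and $Z$ from Lemma~\ref{lem:clip} for $(P_0,\psi_0,s_0)$, scaled so that $\|Z\|_2=1$. Put
\[
g(x)=\tilde\psi(x-s_0),\qquad k(x)=\tfrac12\{\tilde\psi(x+s_0)-\tilde\psi(x-s_0)\}.
\]
Then $-P_0g=P_0k=\E Z\ge(1-3\eps)\eta$.

The function $k$ is nonnegative, uniformly bounded, even and nonincreasing in $|x|$. It is thus a mixture of indicators of centred intervals. Let $Y'+d\sim P_1$, so that $Y'$ is symmetric and unimodal about $0$. Among translates of an interval, the centred one has the largest probability for $Y'$. Since $d-s_0\ge s_0$,
\[
P_1g\ge\E\tilde\psi(Y'+s_0)=\E k(Y')\ge\E k(Y'+d)=P_1k\ge(1-o(1))P_0k-o(\eta),
\]
where the last step uses \eqref{eq:pair2}. So $P_1g-P_0g\ge(2-6\eps-o(1))\eta$. By \eqref{eq:pair1}, $D\ge2-6\eps$, which is false for small $\eps$. \hfill$\square$

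\subsection*{The Interpolated Family: Theorem~\ref{thm:int}}

Here $D^2<\gamma^2J_\gamma$. We need an elementary fact. For $\rho\in[0,1]$ and $v\in[0,\infty)^2$, put
\[
Q(A,B)=A^2+2\rho AB+B^2,\qquad H(v)=\max\{\langle w,v\rangle:\ w\in[0,\infty)^2,\ Q(w)=1\}.
\]

\begin{lemma}[Only the endpoints matter]\label{lem:cone}
If $H(v_0),H(v_1)\ge c>0$ and $H(v_0+v_1)<2^{1/3}c$, then both coordinates of $v_0+v_1$ are at least $c$.
\end{lemma}

\begin{proof}
On the quadrant, $|w|^2\le Q(w)\le(1+\rho)|w|^2$. So $|v|^2/(1+\rho)\le H(v)^2\le|v|^2$, and
\[
H(v_0+v_1)^2\ge\frac{|v_0|^2+|v_1|^2}{1+\rho}\ge\frac{2c^2}{1+\rho}.
\]
Let $w_i$ attain $H(v_i)$. The coordinates of $w_i$ sum to at least one, because $Q(A,B)\le(A+B)^2$.

Suppose that $w_0=(A,B)$ with $A,B>0$. The Lagrange condition gives $v_0=H(v_0)(A+\rho B,\rho A+B)$, so both coordinates of $v_0$ are at least $c\rho$. Then $H(v_0+v_1)\ge\langle w_1,v_0+v_1\rangle\ge c(1+\rho)$. Multiplying the two bounds gives $H(v_0+v_1)^3\ge2c^3$, a contradiction.

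Thus $w_0$ is a coordinate vector, and likewise $w_1$. They differ, since otherwise $H(v_0+v_1)\ge2c$. The claim follows.
\end{proof}

\paragraph{Step 1: normalization.}
Each $P_i$ is invariant under reflection about its centre, and the two reflections compose to a translation by $2d$. So $P_0$ is within $O(\eta)$ of its own translate by $2d$ in Kolmogorov distance. In other words, every interval of length $2d$ has $P_0$-mass $O(\eta)$. This has three consequences.
\begin{itemize}
\item All translates of $P_0$ or $P_1$ by at most $2d$ are within $O(\eta)$ of $P_0$.
\item Atoms have mass $O(\eta)$. Thus $a>0$, and $a$ satisfies the hypothesis of Lemma~\ref{lem:clip} for both centred laws.
\item Covering $[-a,a]$ by such intervals gives $1-\eps=O(\eta)(a/d+2)$. Thus $d=O(\eta a)$.
\end{itemize}
The scores $A\sgn(u)+Bu$ form a scale-invariant class. We may therefore rescale so that $P_0\min(Y^2,a^2)=1$. Then $1\le a\le\eps^{-1/2}$ and $d=O(\eta)$. Define $Q$ and $H$ with $\rho=P_0\min(|Y|,a)$.

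\paragraph{Step 2: the oracle's constraints.}
Put $\pi_i=P_i\sgn(\theta(P_i)+s_i-Y)\ge0$ and $v_i=(\pi_i,s_i)/\eta$. Write $\psi_i(u)=A_i\sgn(u)+B_iu$, normalized by $A_i+B_i=1$. The variable $Z_i$ of Lemma~\ref{lem:clip} satisfies
\[
\E Z_i\le A_i\pi_i+B_is_i,\qquad\|Z_i\|_2^2=Q(A_i,B_i)+o(1).
\]
The first bound holds because clipping is odd and $1$-Lipschitz. The second follows from Step~1. Hence, eventually,
\begin{equation}\label{eq:Hlow}
H(v_i)\ge c:=1-4\eps\qquad(i=0,1).
\end{equation}

\paragraph{Step 3: the constraints from the data.}
Write $v_0+v_1=(p_1,p_2)$. Let $A\ge0$, and let $\chi$ be odd, nondecreasing, Lipschitz and constant for $x\ge a$. Set $\chi'=0$ for $|x|\ge a$. Suppose that $A$ and the total variation of $\chi'$ stay bounded. We apply \eqref{eq:pair1} to
\[
g(x)=A\sgn(x-s_0)+\chi(x-s_0).
\]
Since $d-s_0\ge s_1$, the first term contributes at least $A(\pi_0+\pi_1)$ to $P_1g-P_0g$. By symmetry and Step~1, the second contributes
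\[
\int_0^{s_0}P_0\chi'(u-Y)\,du+\int_0^{d-s_0}P_1\chi'(Y-d+u)\,du=d\,P_0\chi'+o(\eta).
\]
Using $d>\gamma(s_0+s_1)$, we obtain
\begin{equation}\label{eq:key}
Ap_1+\gamma p_2\,P_0\chi'\le D\,\|A\sgn+\chi\|_{L^2(P_0)}+o(1).
\end{equation}
For $\chi=B\clip_a$ we have $P_0\chi'=B(1-\eps+o(1))$, and the squared norm is at most $Q(A,B)$. So
\begin{equation}\label{eq:Hup}
H(p_1,\gamma p_2)\le D/(1-\eps)+o(1).
\end{equation}

\paragraph{Step 4: the range $\sqrt{\pi/2}\le\gamma\le2$.}
Let $i$ be the index with the smaller $\pi_i$. Since $\gamma\le2$, we have $(p_1,\gamma p_2)\ge\gamma v_i$ in both coordinates. By \eqref{eq:Hlow} and \eqref{eq:Hup}, $\gamma c\le D/(1-\eps)$. For small $\eps$ this contradicts $D<\gamma$.

\paragraph{Step 5: the range $1\le\gamma<\sqrt{\pi/2}$.}
Now $D^2<\gamma^2J_\gamma\le\pi/2<2^{2/3}$. For small $\eps$, \eqref{eq:Hup} therefore gives $H(v_0+v_1)<2^{1/3}c$. By Lemma~\ref{lem:cone}, $p_1\ge c$ and $p_2\ge c$.

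Apply \eqref{eq:key} to $\varphi=\psi_\gamma\circ\clip_a=\alpha\sgn+\chi$. This gives
\[
\frac\alpha\gamma+P_0\chi'\le\frac{D}{c\gamma}\|\varphi\|_{L^2(P_0)}+o(1).
\]
Since $2xy-y^2\le x^2$, it follows that
\[
\frac{2\alpha}\gamma+P_0(2\chi'-\varphi^2)\le\frac{D^2}{c^2\gamma^2}+o(1).
\]
Let $L=\sup_{x>0}\psi_\gamma'(x)$. By \eqref{eq:riccati},
\[
2\chi'(x)-\varphi(x)^2\ge\mu_1-\mu_2\min(x^2,a^2)-2L\,1_{\{|x|\ge a\}} .
\]
Integrating under $P_0$ yields $J_\gamma-2L\eps\le D^2/(c^2\gamma^2)$. For small $\eps$ this contradicts $D^2<\gamma^2J_\gamma$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:four}: Upper Bound}\label{app:four}

By equivariance, assume that $\theta(P)=0$.

\subsection*{The Statistics at the True Centre}

\begin{lemma}[Distribution-free tail bound]\label{lem:null}
For every symmetric $P$, $n\ge2$ and $x\ge0$, we have $\PP(S^\pm(0)>x)\le e^{10-x^2}$.
\end{lemma}

\begin{proof}
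Fix $j$ and write $b=b_j$. Condition on the magnitudes, discard the zeros, and order the remaining observations by decreasing magnitude. Their signs $\zeta_i$ are independent and uniform. Up to a change of all signs,
\[
W_j^\pm(0)\le\sup_{b\ge y_1\ge y_2\ge\dots\ge0}\sum_i(\zeta_iy_i-\log\cosh y_i).
\]
Let $\hat\zeta_i$ be the increments of the least concave majorant of the partial sums of the $\zeta_i$. Summation by parts gives $\sum\zeta_iy_i\le\sum\hat\zeta_iy_i$. Hence
\[
W_j^\pm(0)\le\sum_i\Lambda(\hat\zeta_i),\qquad\Lambda(v)=\sup_{0\le y\le b}(vy-\log\cosh y).
\]

We use the cycle representation of the concave majorant \citep[Theorem~1]{Abramson2011}, which goes back to Sparre Andersen and \citet{Spitzer1956}. For i.i.d.\ increments with a continuous law, the multiset of pairs (length, slope) of its faces has the same law as the multiset of pairs $(|c|,\bar\zeta_c)$. Here $c$ runs over the cycles of an independent uniform permutation, and $\bar\zeta_c$ is the average increment over $c$. Adding vanishing continuous noise to the signs shows that $\sum_i\Lambda(\hat\zeta_i)$ has the law of $\sum_c|c|\Lambda(\bar\zeta_c)$, because both sums are continuous in the increments.

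For $0<\lambda<1$, put $M_k=\E\exp\{\lambda k\Lambda(\Sigma_k/k)\}\ge1$, where $\Sigma_k$ is a sum of $k$ independent signs. The joint factorial moments of the cycle counts are at most those of independent Poisson variables with means $1/k$. Expanding $\prod_c\{1+(M_{|c|}-1)\}$ therefore gives
\[
\log\E e^{\lambda W_j^\pm(0)}\le\sum_{k=1}^n\frac{M_k-1}{k}.
\]
Chernoff's bound gives $\PP(k\Lambda(\Sigma_k/k)>w)\le e^{-w}$, so $M_k-1\le\lambda/(1-\lambda)$. For $k\le b^{-2}$, the Cauchy--Schwarz inequality also gives
\[
M_k-1\le\E\bigl[b|\Sigma_k|e^{b|\Sigma_k|}\bigr]\le b\sqrt k\,(2e^{2b^2k})^{1/2}\le4b\sqrt k .
\]
Since $nb^2=e^j$, the sum over $k$ is at most $8+(j+1)\lambda/(1-\lambda)$. For $w>j+1$, Markov's inequality with $1-\lambda=\sqrt{(j+1)/w}$ yields
\[
\PP(W_j^\pm(0)>w)\le\exp\bigl\{8-(\sqrt w-\sqrt{j+1})^2\bigr\}.
\]
For $\sqrt w=x+2\sqrt j$, this is at most $\exp(8-x^2-j/4)$. Summing over $j$ proves the lemma.
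\end{proof}

\subsection*{An Error Bound from a Single Score}

Let $s>0$, and suppose that $\varphi\in\mathcal O_j$ satisfies
\begin{equation}\label{eq:score}
\E e^{-2\varphi(s-Y)}\le1-\lambda .
\end{equation}
Since $e^{-G(y)}=(1+e^{-2y})/2$, Markov's inequality gives $\PP(W_j^+(s)\le w)\le e^{w-n\lambda/2}$. If $S^+(s)>x\ge S^-(0)$, then $S^+(s)>S^-(s)$, and so $\hat\theta_n\le s$. By Lemma~\ref{lem:null} and symmetry,
\begin{equation}\label{eq:error}
\PP(|\hat\theta_n|>s)\le2e^{10-x^2}+2\exp\bigl\{(x+2\sqrt j)^2-n\lambda/2\bigr\}.
\end{equation}

Let $n=\lceil\kappa m\rceil$ with $\kappa>4$, and choose $\eps\in(0,1/10)$ with $\kappa(1-7\eps)>4$. We show below that eventually, for every $P$ and every $s>r(P)$, condition \eqref{eq:score} holds with
\[
\lambda=(1-7\eps)\ell/m\qquad\text{and}\qquad j=o(\ell)\ \text{uniformly}.
\]
With $x^2=\ell+12$, the right side of \eqref{eq:error} is then at most $2e^{-2}\delta+o(\delta)\le\delta$. Letting $s\downarrow r(P)$ completes the proof.

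\subsection*{Case (a): Concave Scores}

Take $\tilde\psi$ and $Z$ from Lemma~\ref{lem:clip}, scaled so that $\|Z\|_2=1$. Put $t=(1-3\eps)\eta$ and $\varphi=t\tilde\psi/2$. The variable $Z$ is uniformly bounded and $\E Z\ge t$, so
\[
\E e^{-tZ}\le1-t^2+(1+o(1))t^2/2\le1-(1-7\eps)\ell/m .
\]
Also $n\|\varphi\|_\infty^2=O(\ell)$. Thus $\varphi\in\mathcal O_j$ for some $j\le\log\ell+O(1)$.

\subsection*{Case (b): Monotone Estimators}

Choose $T\in\T$ with $P^m(|T|\ge s)\le\delta$. Put $\beta_0=1-\,(1-\eps)\ell/m$. We claim that some bounded, odd, nondecreasing $\phi$ satisfies $\E e^{\phi(Y-s)}<\beta_0$. Suppose not.

Let $\mathcal Q$ be the set of laws on $[-\infty,\infty]$ that are stochastically no larger than the law of $Y-s$. It is convex and weakly compact. Let $\phi$ be an odd continuous real function on $[-\infty,\infty]$, and put $\bar\phi(x)=\max_{y\le x}\phi(y)$. Moving each $x$ to the smallest maximizer of $\phi$ on $[-\infty,x]$ shows that
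\[
\max_{Q\in\mathcal Q}Qe^{\phi}=\E e^{\bar\phi(Y-s)} .
\]
We have $\bar\phi(x)+\bar\phi(-x)\ge0$. So $\bar\phi$ dominates the odd nondecreasing function $\{\bar\phi(x)-\bar\phi(-x)\}/2$, and the maximum is at least $\beta_0$.

The map $(Q,\phi)\mapsto Qe^\phi$ is affine and continuous in $Q$, and convex and continuous in $\phi$. By the minimax theorem \citep{Sion1958}, a single $Q\in\mathcal Q$ satisfies $Qe^\phi\ge\beta_0$ for all continuous odd $\phi$. By approximation, the same holds for all bounded Borel odd $\phi$.

Let $Q'$ be the reflection of $Q$. Take densities $q,q'$ with respect to $Q+Q'$ such that $q'(x)=q(-x)$. Letting $\phi$ run through truncations of $\frac12\log(q'/q)$ shows that the affinity of $Q$ and $Q'$ is at least $\beta_0$. For this pair, $R\xi=0$ in \eqref{eq:overlap} by symmetry. Hence, eventually,
\[
O_m\ge\beta_0^m\exp\bigl(-\sqrt{2m(1-\beta_0)/\beta_0}\bigr)=\exp\{-(1-\eps+o(1))\ell\}>\delta .
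\]

Couple samples from $Q^m$ and $Q'^m$ so that they coincide with probability $O_m$. The law $Q'$ is stochastically no smaller than that of $Y+s$. We can therefore extend the coupling to a sample $X$ from the law of $Y-s$ and a sample $X'$ from the law of $Y+s$, with $X\ge X'$ coordinatewise on the event of coincidence. On that event $T(X)\ge T(X')$, so either $T(X)\ge0$ or $T(X')<0$. By equivariance,
\[
O_m\le P^m(T\ge s)+P^m(T<-s)\le\delta .
\]
This contradiction proves the claim.

Finally, take $j=\lceil3\log n\rceil$, so that $b_j\ge n$ and $j=o(\ell)$. Put $\varphi=\clip_{b_j}(\phi/2)\in\mathcal O_j$. Then, eventually,
\[
\E e^{-2\varphi(s-Y)}\le\beta_0+e^{-2n}\le1-(1-7\eps)\ell/m ,
\]
which is \eqref{eq:score}. \hfill$\square$

\end{document}
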